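# ON THE MANIPULATION COMPLEXITY OF SERIAL ARMS AND MOLECULAR CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steering $n$ revolute joints to a prescribed configuration takes $n+1$ continuous rules. We show that the count for reaching a prescribed pose is governed by relative accuracy and by distance from full extension. Every serial revolute arm of total length $\Lambda$ can be steered from any start to within $\delta\Lambda$ of any reachable pose with $C\delta^{-3}$ rules. The constant is absolute: it does not depend on the number of joints, the geometry, or the singularities. For chains with uniform local mobility, including protein and RNA backbones, we determine the sharp order. Tolerance $\varepsilon$ takes $\Theta(n/(1+\varepsilon))$ rules, and exact closure at distance $s$ from full extension takes $\Theta(n/s)$. For planar arms the count is exactly one plus the optimum of a bin-covering problem. Random validation can miss these obstructions, because sixteen rules already serve all but an exponentially small fraction of starts.

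## 1 INTRODUCTION

A manipulation planner receives a starting configuration and a target pose, and returns a motion. Usually no single continuous rule can do this, so a planner assembled from continuous modules needs a certain number of them, however much data it has seen. Anonymous (2026) proves that this number is unchanged by small errors when the kinematic map is a regular fibration. That paper computes it for coverings, torus homomorphisms, and the regular part of a planar two-joint arm, and it leaves the Cartesian maps of molecular chains open. The fibration hypothesis excludes the full kinematic map of a serial arm. Full extension is singular, and a revolute arm that attains every orientation has singular configurations however redundant it is (Gottlieb, 1986).

The invariant is due to Pavešić (2017; 2019), following Schwarz (1966) and Farber (2003). Pavešić gives a cohomological lower bound and estimates for several mechanisms with at most six joints. His upper bounds for arbitrary starts pass through the joint torus, whose topological complexity is $n+1$, and so they grow with $n$. The homotopy-invariant versions of Murillo and Wu (2021) and Scott (2022) concern a different planning problem. Borcea and Streinu (2008) study the reach of hinge chains by Morse theory, and Coutsias et al. (2004) treat protein loop closure as inverse kinematics. We know of no earlier bound independent of $n$ for general singular arms, and no determination of the growth rate for long spatial chains.

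Our proofs use several existing ideas. Shifted covers go back to Kolmogorov and Ostrand (1965). The relation between long subsets of links and vanishing torus classes is familiar from planar polygon spaces (Farber et al., 2009). Agrachev et al. (2016) build continuous local inverses at singular points of endpoint maps from an indefinite Hessian, and Lemma 9 is an elementary instance of that mechanism. Our sharp construction handles orientation errors through the queue recursion of Lindley (1952).

The question we answer is *how many continuous rules a long arm needs when its singularities are kept.* There are three results. A bound in terms of relative tolerance holds for every revolute arm. An exact formula holds for planar arms. Matching upper and lower bounds hold for locally mobile spatial chains, and they cover exact loop closure. Throughout, joints are periodic and collisions are ignored.

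## 2 WHICH COMPLEXITY FOR A SINGULAR KINEMATIC MAP?

Let $Z(t)$ be rotation through $t$ about the third coordinate axis. A *serial revolute arm* is a map

$$F(q)=Z(q_1)A_1\cdots Z(q_n)A_n=(R(q),x(q))\in \mathrm{SE}(3),\qquad q\in\mathbb T^n, \tag{1}$$

with fixed $A_j\in\mathrm{SE}(3)$. Frame $j$ is the partial product ending in $A_j$. Its origin is $o_j$, and $o_0=0$. The link length $\ell_j=|o_j-o_{j-1}|$ does not depend on $q$. The *total length* is $\Lambda=\sum_j\ell_j>0$, and the *reach* is $L=\max_q|x(q)|$. Writing $|S|$ for the angle of a rotation $S$, we measure pose error by

$$d\big((R,x),(R',x')\big)=\max\{|x-x'|,\ \Lambda|R^{-1}R'|\}.$$

Let $W$ be a set of targets. An *$\varepsilon$-rule* on an open set $U\subset\mathbb T^n\times W$ continuously assigns to $(q,y)\in U$ a path in $\mathbb T^n$ from $q$ to some $q'$ with $d(F(q'),y)\le\varepsilon$. Let $M_\varepsilon(F;W)$ be the least number of $\varepsilon$-rules whose domains cover $\mathbb T^n\times W$. For the whole workspace $W=F(\mathbb T^n)$ we write $M_\varepsilon(F)$. This is the definition of Anonymous (2026) with the regularity assumption removed. We also use

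$$W_s=\{(R,x):|x|\le L-s\},$$

the poses of arbitrary orientation with *slack* at least $s$.

Table 1: Rule counts established in this paper.

| Arm | Task | Number of rules |
|---|---|---|
| Any revolute arm | Pose, tolerance $\delta\Lambda$ | $O(\delta^{-3})$ |
| Any revolute arm | All frame origins, tolerance $\delta\Lambda$ | $O(\delta^{-4})$ |
| Planar arm | Position, tolerance $\varepsilon$ | $1+\nu(\varepsilon/2)$ |
| Mobile chain | Pose, tolerance $\varepsilon$ | $\Theta(n/(1+\varepsilon))$ |
| Mobile chain | Exact pose, slack $s$ | $\Theta(n/s)$ |

### 2.1 An obstruction and two constructions

**Proposition 1 (Disjoint obstructions).** *Fix a target $y$, a point $\bar q\in\mathbb T^n$, and disjoint nonempty sets of coordinates $I_1,\dots,I_r$. Suppose that every configuration agreeing with $\bar q$ on some $I_i$ has error greater than $\varepsilon$. Then $M_\varepsilon(F;\{y\})\ge r+1$.*

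*Proof.* This is Schwarz's cup-product argument. Let $\omega_i\in H^*(\mathbb T^n;\mathbb Z)$ be the pullback of the top class of $\mathbb T^{I_i}$. It vanishes on $\{q:q_{I_i}\ne\bar q_{I_i}\}$, since the top class vanishes on a punctured torus. A rule deforms its domain into this set, so $\omega_i$ vanishes on every domain. If $r$ domains covered the torus, the relative cup product would give $\omega_1\cdots\omega_r=0$. This product is nonzero because the sets $I_i$ are disjoint. □

All our rules have the form $t\mapsto q+tv(q,y)$ with $v$ continuous and $\mathbb R^n$-valued. We build $v$ by adding continuous real increments to the joint angles.

**Squeezes.** Given $k$, choose disjoint closed arcs $J_1,\dots,J_k\subset S^1$ of equal length. Let $\beta_a:S^1\to[0,1]$ be continuous, zero outside $J_a$, and one on a subarc. Let $\phi_a:S^1\to S^1$ wind once across that subarc and equal $0$ elsewhere. Then

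$$\beta_a(\theta)<1\ \Longrightarrow\ \phi_a(\theta)=0. \tag{2}$$

Since $\phi_a$ has degree one, $\phi_a(\theta)-\theta$ lifts to a continuous real function. Applying $\phi_a$ is therefore an admissible increment.

**Small covers.** A $D$-manifold has arbitrarily fine open covers made of $D+1$ families, each consisting of pairwise disjoint sets. Take the open stars in the barycentric subdivision of a fine triangulation. Rules on disjoint open sets combine into one rule.

## 3 RULE COUNTS FOR SERIAL ARMS

**Theorem 2 (A bound for every arm).** *There is an absolute constant $C$ such that every serial revolute arm satisfies*

$$M_{\delta\Lambda}(F)\le C\delta^{-3},\qquad 0<\delta\le1. \tag{3}$$

Appendix B gives the proof. A squeeze brings most joints to their goal values, but a single remaining joint can turn everything after it. We therefore reserve a small fraction of the arm for correction stations, and use them to reorient the intervening segments as rigid bodies. A station that fails to reach a working posture affects only its two neighboring segments.

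### 3.1 THE EXACT COUNT FOR PLANAR ARMS

In absolute link angles, a planar arm has position map $x(\theta)=\sum_j\ell_je^{i\theta_j}$, with all $\ell_j>0$. Let $W=x(\mathbb T^n)\setminus\{0\}$, with Euclidean error. Let $\nu(t)$ be the largest number of disjoint groups of links, each of total length greater than $t$. Computing $\nu$ is the bin-covering problem (Assmann et al., 1984).

**Theorem 3 (Planar formula).** *For all link lengths and all $\varepsilon\ge0$,*

$$M_\varepsilon(x;W)=1+\nu(\varepsilon/2). \tag{4}$$

*Proof.* For the lower bound take the target $y=\Lambda$. If a group of length greater than $\varepsilon/2$ has all its angles equal to $\pi$, then $\operatorname{Re}x<\Lambda-\varepsilon$. Proposition 1 applies.

For the upper bound we first find a path along which $|x|$ decreases strictly from $\Lambda$ to its minimum. If some link has length at least $\Lambda/2$, turn all the others together until they oppose it. Otherwise, splitting before and after a median link gives three groups of lengths $\Lambda/2\ge\lambda_1\ge\lambda_2\ge\lambda_3>0$. Keep each group straight. Bend the two shorter groups so that their sum stays parallel to the longest and shrinks to length $\lambda_1$. Then turn them together through $\pi$. Rotating the configurations of this path gives a continuous section $\theta^*:W\to\mathbb T^n$.

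Take $k=1+\nu(\varepsilon/2)$ squeezes. Rule $a$ moves $\theta_j$ to $\theta_j^*(y)+\phi_a(\theta_j-\theta_j^*(y))$. Its domain is the set where the links with $\theta_j-\theta_j^*(y)\in J_a$ have total length at most $\varepsilon/2$. This set is open because $J_a$ is closed. All other links reach their goal angles, so the error is at most $\varepsilon$. An uncovered query would give $k$ disjoint groups longer than $\varepsilon/2$, which is impossible. □

For $n$ unit links, Eq. (4) equals $1+\lfloor n/(\lfloor\varepsilon/2\rfloor+1)\rfloor$. Hence the exponent in Theorem 2 cannot be reduced below one. Evaluating Eq. (4) is strongly NP-hard: for an instance of 3-Partition with bin size $B$, take $\varepsilon=2B-1$.

The formula also shows that uniform-error stability fails without the fibration hypothesis. Take one link of length $2m$ and $m$ unit links. The workspace is an annulus with path-interpolation radius $2m$ in the sense of Anonymous (2026), yet $M_0=m+2$ and $M_m=3$.

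### 3.2 THE SHARP ORDER FOR SPATIAL CHAINS

Call an arm with $n\ge w$ joints *$(w,\sigma)$-mobile* if all $\ell_j\le1$ and every $w$ consecutive joints have at least one configuration at which their $6\times w$ Jacobian has sixth singular value at least $\sigma>0$. The Jacobian is taken in the frame preceding those joints. No condition is imposed at other configurations. After scaling, every periodic chain that attains Jacobian rank six is mobile, with parameters independent of its length.

**Theorem 4 (Slack and tolerance).** *There are $c,C>0$, depending only on $w$ and $\sigma$, such that every $(w,\sigma)$-mobile arm satisfies*

$$c\,\frac ns\le M_0(F;W_s)\le C\,\frac ns\qquad(C\le s\le L), \tag{5}$$

$$c\,\frac n{1+\varepsilon}\le M_\varepsilon(F)\le C\,\frac n{1+\varepsilon}\qquad(0<\varepsilon\le L). \tag{6}$$

*Each lower bound already holds for a single target.*

The reach of a mobile arm is of order $n$. Thus a bounded number of rules gives exact closure throughout any fixed proper fraction of the reach, from every start, for arbitrarily long chains. The count rises to order $n$ only within bounded distance of full extension.

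Appendix C gives the proof. For the lower bound, prescribing $O(s)$ suitable joints makes the target unreachable, and there are order $n/s$ disjoint ways to do so. For the upper bound, a squeeze leaves at most a small multiple of $s$ joints unset. Each adds a bounded orientation error to a queue, and later joints remove that error at a fixed rate. Only a proportional number of links are displaced, and the slack suffices to correct for them exactly.

## 4 WHAT THE COUNTS IMPLY FOR LEARNING

The lower bounds apply to any planner made of continuous modules on open domains, whatever its training procedure. The upper bounds transfer from an estimated arm. If $\widehat F$ is a revolute arm uniformly within $\eta$ of $F$, its $\varepsilon$-rules are $(\varepsilon+\eta)$-rules for $F$ in the same metric. Theorem 2 requires no rank or conditioning check on that estimate.

### 4.1 RANDOM VALIDATION UNDERCOUNTS THE RULES

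**Proposition 5 (Sixteen rules serve almost every start).** *In the setting of Eq. (5), there are sixteen exact rules such that, for every $y\in W_s$, the uncovered starts have Haar probability at most $e^{-cs}$.*

The proof is in Appendix C.5. Take $s=\delta n$ with $\delta$ small and fixed. A complete planner needs order $1/\delta$ rules. Nevertheless, $V$ tests with uniform starts, drawn independently of the targets, find a gap in these sixteen rules with probability at most $Ve^{-c\delta n}$. Such tests need exponentially many samples in the joint count to reveal that the planner is incomplete.

### 4.2 PROTEIN AND RNA BACKBONES

Call a point a *vertex* if two consecutive nonparallel axes meet there. Suppose every $w_0$ consecutive joints contain three vertices that are noncollinear in some configuration. Then every $6w_0$ consecutive joints attain rank six.

To see this, add groups of $w_0$ joints one at a time, and let $E$ be the span of the Jacobian columns already fixed. Suppose $E$ contains the next group's columns in all its configurations. Turning the first axis at a vertex sweeps the second around it, so $E$ contains all infinitesimal rotations about that vertex. Rotations about three noncollinear points span $\mathfrak{se}(3)$. Hence each group can raise the rank until it is six.

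In a protein with rigid peptide units, the $\phi$ and $\psi$ axes meet at each $C_\alpha$ atom, and three consecutive such atoms are noncollinear. In RNA with rigid sugars, the atoms O3′, P and O5′ serve as the vertices. Compactness makes $\sigma$ uniform over any compact family of such local geometries. Theorem 4 therefore applies to both backbones, uniformly in length and sequence.

For an embedded full-coordinate decoder, Anonymous (2026) obtains $M_0=n+1$. This dependence on $n$ also disappears at fixed relative tolerance.

**Corollary 6 (Whole conformations).** *For any serial revolute arm, let $H(q)=(o_1,\dots,o_n)$, with error $\max_j|o_j-o_j'|$. Then $M_{\delta\Lambda}(H)\le C\delta^{-4}$ for $0<\delta\le1$, with $C$ absolute.*

## 5 CONCLUSION

At fixed relative tolerance, the manipulation complexity of a revolute arm is bounded independently of its geometry and joint count. For mobile chains its order is length divided by tolerance or slack, and for planar arms it is given exactly by bin covering.

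The optimal exponent for arbitrary arms lies between one and three, and we have not determined it. The constants in the spatial theorems are large and unoptimized, so those theorems do not give useful numerical counts for short loops. Joint limits and steric exclusion change the configuration space and are not covered.

## A COORDINATES AROUND A REFERENCE CONFIGURATION

Fix a reference configuration $q^*$. There, let $u_j$ be the unit direction of axis $j$ and let $d_j=o_j-o_{j-1}$. Write $\exp X$ for the rotation with rotation vector $X$, and put $\rho_j(t)=\exp(tu_j)$.

By reversing the positive sense of some joints, assume that the angle $\alpha_j$ between $u_j$ and $u_{j+1}$ is at most $\pi/2$. This angle does not depend on the configuration. Put $\alpha_n=0$. The *twist* of a set of joints is the sum of their $\alpha_j$.

At $q^*+v$, frame $j$ is rotated from its reference orientation by $D_j$, axis $j$ has direction $D_ju_j$, and

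$$D_j=\rho_1(v_1)\cdots\rho_j(v_j),\qquad o_j=\sum_{i\le j}D_id_i. \tag{7}$$

The sums $\theta_j=v_1+\dots+v_j$ are also coordinates on the torus. With $c_j(t)=\rho_j(t)\rho_{j+1}(-t)$,

$$D_j=c_1(\theta_1)\cdots c_{j-1}(\theta_{j-1})\,\rho_j(\theta_j). \tag{8}$$

The advantage of these coordinates is that the loops $c_j$ are contractible. Let $u_j(t)$, $0\le t\le1$, run at constant speed along the short arc from $u_j$ to $u_{j+1}$. Set $h_j(\theta,t)=\rho_j(\theta)\exp(-\theta u_j(t))$. Then

$$h_j(\theta,0)=h_j(0,t)=I,\qquad h_j(\theta,1)=c_j(\theta). \tag{9}$$

The second factor of $h_j$ is a fixed rotation conjugated by a path of speed $\alpha_j$. Hence $h_j$ is $2\alpha_j$-Lipschitz in $t$, and $|c_j(\theta)|\le2\alpha_j$. We repeatedly use that Lipschitz constants add under pointwise multiplication of paths in $\mathrm{SO}(3)$.

For a start with coordinates $\theta^0$, *squeeze $a$* sets $\theta_j=\phi_a(\theta_j^0)$ for all $j$. Call joint $j$ *blocked* if $\theta_j^0\in J_a$. An unblocked joint has $\theta_j=0$, and each joint is blocked for at most one $a$.

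**Lemma 7 (Logarithms).** *For every $p$ there are continuous maps $X_1,\dots,X_p:\mathrm{SO}(3)\to\mathbb R^3$ of norm at most $2\pi$, and open sets $O_1,\dots,O_p$, such that $\exp X_e(S)=S$ on $O_e$. Every rotation lies in all but at most three of the sets $O_e$.*

*Proof.* Choose unit quaternions $\zeta_1,\dots,\zeta_p$ with positive real part, any four of them linearly independent. No point of $\mathbb{RP}^3$ lies on four of the planes $\zeta_e^\perp$. The same holds for sufficiently thin closed neighborhoods of these planes. Let $O_e$ be their complements.

Off $\zeta_e^\perp$, lift $S$ to the unit quaternion having positive inner product with $\zeta_e$. This lift is never $-1$, so it determines a continuous rotation vector of norm less than $2\pi$. Multiply that vector by a continuous cutoff equal to zero on $\zeta_e^\perp$ and one on $O_e$. □

## B PROOF OF THE BOUND FOR EVERY ARM

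In this appendix constants are absolute. Fix a goal configuration $q^{\mathrm g}$ and an integer $p\ge2$. We prove the following statement.

**(∗)** *There are $p^3$ continuous increments $\mathbb T^n\to\mathbb R^n$ such that, for each start, one of them brings every origin within $C\Lambda/p$ of its goal position, and the final orientation within $C/p$ of its goal.*

### B.1 Stations

By the inverse function theorem and compactness, there is $\eta_0>0$ with the following property. If three unit vectors have $|\det(u,u',u'')|\ge1/8$ and $|S|\le\eta_0$, then

$$\exp(z_1u)\exp(z_2u')\exp(z_3u'')=S \tag{10}$$

has a solution that is continuous in all the data and vanishes at $S=I$. Put $K=\lceil4\pi/\eta_0\rceil$.

Starting at joint $i=1$, take the first $j$ with $\alpha_i+\dots+\alpha_{j-1}\ge\pi/4$. Then take the first $l$ with $\alpha_j+\dots+\alpha_{l-1}\ge\pi/4$. Call $(i,j,l)$ a *triad*, and restart at $l+1$. Stop when no further triad with $l<n$ exists.

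Both sums lie in $[\pi/4,3\pi/4]$. The axis directions form a spherical polygon with sides $\alpha_h$, and the joints control its angles. Straighten it from $i$ to $j$ and from $j$ to $l$, with a right angle at $j$. The determinant of the triad's three axes then has absolute value equal to the product of the sines of the two sums, which is at least $1/2$. Call this *opening* the triad.

Group the joints into consecutive cells of $K$ triads, followed by a remainder containing joint $n$. Each cell, and the remainder, has twist at most $2\pi K$. Some residue class of cells modulo $p$ has total link length at most $\Lambda/p$. Call those cells *stations*, and number them $1,\dots,m$, allowing $m=0$.

The other joints form segments $\Sigma_0,\dots,\Sigma_m$, with $\Sigma_i$ following station $i$. Let $B_i$ be the union of station $i$ and $\Sigma_i$, and let $B_0=\Sigma_0$. Each $B_i$ has twist at most $Cp$.

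Obtain the reference $q^*$ from $q^{\mathrm g}$ by opening every triad in every station. The two configurations differ only within stations. At the goal, $D_j$ therefore has a constant value $E_i$ on $\Sigma_i$, with $E_0=I$.

### B.2 The rules

Rules are indexed by $a\le p^2$ and $e\le p$. First apply squeeze $a$ out of $k=p^2$. From now on, $D_j$ refers to the squeezed configuration.

Let $f_i$ be the twist of the blocked joints in $B_i$, and put $f_{m+1}=0$. Let $P_i$ be the product of the $c_j(\theta_j)$ over all joints preceding $B_i$, so that $P_0=I$. By Eq. (8),

$$|P_i^{-1}D_j|\le2f_i\qquad\text{for unblocked }j\in B_i. \tag{11}$$

Every axis $j\in B_i$, blocked or not, is within $2f_i$ of $P_iu_j$. If $f_i\le1/24$, all triads of station $i$ therefore still have absolute determinant at least $1/4$.

Let $r_i\in[0,1]$ be a continuous function of the smallest absolute triad determinant in station $i$. Choose it to be zero at or below $1/8$ and one at or above $1/4$. Put $r_{m+1}=1$, $G_0(t)=I$, and

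$$G_i(t)=\exp\!\big(t\,r_ir_{i+1}X_e(E_iP_i^{-1})\big),\qquad N_i(t)=G_{i-1}(t)^{-1}G_i(t)\qquad(1\le i\le m).$$

Each $N_i$ starts at $I$ and is $4\pi$-Lipschitz. For triad $h$ of station $i$, solve Eq. (10) with the axes of the squeezed configuration and with

$$S=N_i\big((h-1)/K\big)^{-1}N_i(h/K).$$

Add the solution to its three joint angles. If some absolute determinant in the station is at most $1/8$, then $r_i=0$ and $N_i\equiv I$, and we use zero increments. The two definitions agree where both apply. The increments are thus continuous on the whole torus.

Apply Eq. (7) with the squeezed configuration as reference. The new increments multiply every orientation in $\Sigma_i$ on the left by $N_1(1)\cdots N_i(1)=G_i(1)$.

### B.3 The error

For $j\in\Sigma_i$, let $\Delta_j=|E_i^{-1}G_i(1)D_j|$ be the remaining orientation error. Suppose that $j$ is unblocked, that $f_i+f_{i+1}\le1/24$, and that $E_iP_i^{-1}\in O_e$. Then $G_i(1)=E_iP_i^{-1}$, and Eq. (11) gives $\Delta_j\le2f_i$. Since $\Delta_j\le\pi$ in all cases,

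$$\Delta_j\le C(f_i+f_{i+1})+\pi\mathbf 1\{j\text{ blocked}\}+\pi\mathbf 1\{E_iP_i^{-1}\notin O_e\}. \tag{12}$$

Sum Eq. (12) over the joints in segments, with weights $\mu_j=\ell_j/\Lambda+\mathbf 1\{j=n\}$. The weights total at most $2$.

Fix the start. Each joint is blocked for at most one $a$, so the sum of $f_i$ over $a$ is at most $Cp$. For some $a$, the first two terms therefore contribute at most $Cp/p^2$. For that $a$, Lemma 7 gives an $e$ for which the third term contributes at most $6\pi/p$. Hence $\sum\mu_j\Delta_j\le C/p$.

Links in stations contribute at most $2\Lambda/p$ to the error at any origin. Equation (7) now proves (∗). Each rule is used on the open set where its errors are strictly below twice the bounds in (∗).

### B.4 Varying the target

Cover $\mathrm{SE}(3)$ by seven families of disjoint open sets of diameter at most $\Lambda/p$. For each set meeting the workspace, choose a goal configuration whose pose lies in it, and apply (∗). This gives $7p^3$ rules of error at most $C\Lambda/p$. Taking $p$ of order $1/\delta$ proves Theorem 2. □

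For Corollary 6, mark $o_0$. Repeatedly mark the first origin whose distance along the chain from the last mark exceeds $\Lambda/p$. There are at most $p$ further marks, and every origin is within chain distance $\Lambda/p$ of a mark. Two configurations whose marks agree within $\Lambda/p$ therefore agree within $3\Lambda/p$ at every origin.

The marks lie in a Euclidean space of dimension at most $3p$. A small cover of that space has at most $3p+1$ families. Choosing goal configurations as before gives $(3p+1)p^3$ rules. □

## C PROOF OF THE SHARP ORDER

In this appendix constants depend only on $w$ and $\sigma$. A *window* consists of $w$ consecutive joints.

### C.1 Local motions

**Lemma 8 (Parked windows).** *There is $\eta>0$ such that every window has a configuration, called parked, from which it can perform either operation below on its last frame and all later frames:*

- **(R)** *multiply their orientations on the left by a prescribed rotation of angle at most $\eta$;*
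- **(T)** *translate them by a prescribed vector of length at most $\eta$.*

*The increments depend continuously on the request and on the other joints. They vanish for the trivial request.*

*Proof.* Take the configuration supplied by mobility, and restrict the window's kinematic map to the orthogonal complement of the Jacobian's kernel. Its derivative has inverse of norm at most $1/\sigma$, and its second derivatives are bounded in terms of $w$. The inverse function theorem gives a local inverse on a ball of uniform radius. Express the requested rotation or translation in the frame preceding the window, and apply this inverse. □

The *span* of an interval $I$ of joints is the length of the sum of its link vectors. It depends only on the angles in $I$. Let $L(I)$ be its maximum. Using several parked windows in succession gives two consequences.

**(i)** Any $n_0=w\lceil\pi/\eta\rceil$ consecutive joints can give their last frame any orientation.

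**(ii)** Every interval $I$ has a configuration of span at most $L(I)-\eta\lfloor|I|/w\rfloor$. Indeed, park $\lfloor|I|/w\rfloor$ disjoint windows; each can then increase the span by $\eta$. In particular, $L(I)\ge\eta\lfloor|I|/w\rfloor$.

Parking costs reach, so near full extension few windows can be parked. The next lemma supplies small rotations without parking, even at singular configurations.

**Lemma 9 (Rotations from any configuration).** *There is $b_0$ such that the following holds, after decreasing $\eta$. For any reference configuration and any $b_0$ consecutive joints, there is a continuous map $z:\{|S|\le\eta\}\to\mathbb R^{b_0}$ with $z(I)=0$ and $\prod_j\rho_j(z_j(S))=S$.*

*Proof.* First take six axes $u,u',u,u',u,u'$ with $\xi=u\times u'\ne0$. The map

$$(t,z_5,z_6)\mapsto\exp(t\xi)\exp(z_5u)\exp(z_6u')$$

is a chart at $I$. It therefore suffices to solve

$$\exp(z_1u)\exp(z_2u')\exp(z_3u)\exp(z_4u')=\exp(t\xi) \tag{13}$$

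continuously in small $t$, with the zero solution at $t=0$. By the implicit function theorem, Eq. (13) determines $z_3,z_4,t$ as smooth functions of $(z_1,z_2)$ near zero. The commutator expansion gives $t=z_1z_2+O(|z|^3)$.

Now perturb the six axes slightly, keeping $\xi$ fixed. The chart and the function $t(z_1,z_2)$ persist on neighborhoods of fixed size, and $t(0,0)=0$. On a fixed interval $|r|\le r_0$, the second derivative of $t(r,r)$ is at least $1$, and that of $t(r,-r)$ is at most $-1$.

Whatever the gradient at zero, $t(r,r)$ increases strictly with $|r|$ on one half of this interval, and it reaches at least $r_0^2/2$. Likewise $t(r,-r)$ decreases strictly with $|r|$ on one half, to at most $-r_0^2/2$. Inverting these two branches gives the required solution of Eq. (13).

Every window contains two consecutive axes with $\alpha_j\ge c$. Otherwise all its axes would be nearly parallel in every configuration, contradicting mobility. The pairs of unit vectors with angle in $[c,\pi/2]$ form a compact set, so the perturbation size and radius above can be chosen uniformly. Among sufficiently many disjoint windows, three such pairs are as close to one another as required. Use those six joints and leave the others fixed. □

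### C.2 The lower bounds

For any partition of the chain into intervals $I_1,\dots,I_h$,

$$\sum_iL(I_i)\le L+2n_0h. \tag{14}$$

To prove this, put each interval in a configuration of maximal span. Proceeding along the chain, use its first $n_0$ joints to point the rest of that interval in one fixed direction. The interval then advances at least $L(I_i)-2n_0$ in this direction. An interval with at most $n_0$ joints satisfies the same estimate without adjustment.

By (ii), there is a constant $b_1$ such that every interval $I$ of $b_1$ joints has a *short* configuration, of span at most $L(I)-6n_0-1$. Choose $\lfloor n/b_1\rfloor$ disjoint such intervals and a short configuration for each.

Suppose $t\ge1$ of these intervals are in their short configurations. Together with the gaps, they partition the chain into at most $3t$ intervals. The triangle inequality and Eq. (14) give

$$|x(q)|\le L+6n_0t-(6n_0+1)t=L-t.$$

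Take a target at distance $L-s$ from the base, with $s\ge0$, and put $t=\lfloor s+\varepsilon\rfloor+1$. Any $t$ short intervals force an error greater than $\varepsilon$. There are $\lfloor n/(b_1t)\rfloor$ disjoint groups of $t$ intervals. Proposition 1 gives

$$M_\varepsilon(F;\{y\})\ge1+\Big\lfloor\frac n{b_1t}\Big\rfloor\ge\frac n{b_1(1+s+\varepsilon)}. \tag{15}$$

The cases $\varepsilon=0$ and $s=0$ are the lower bounds of Theorem 4.

### C.3 References with a prescribed tail

**Lemma 10.** *Suppose $n\ge C$ and $\tau\le cn$, and fix the last $\tau$ joint angles arbitrarily. For every $x$ with $|x|\le L-2\tau$, the other angles can be chosen so that $|x(q)-x|\le4n_0+4$.*

*Proof.* Resetting the tail of a configuration of maximal reach moves its tip by at most $2\tau$. Some allowed configuration therefore has $|x(q)|\ge L-2\tau$.

By (ii), the first $n-\tau$ joints can be given span at least $\tau$. In such a configuration, $|o_j|-|o_n-o_j|$ is nonpositive at $j=0$ and nonnegative at $j=n-\tau$. It changes by at most $2$ per step, so it has absolute value at most $2$ for some $j\le n-\tau$.

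If $j<n_0$, then $|o_n|\le2n_0+2$. Otherwise use the $n_0$ joints ending at $j$ to point $o_n-o_j$ opposite to the old $o_j$. This moves $o_j$ by at most $2n_0$, so again $|o_n|\le2n_0+2$.

The allowed configurations form a torus, so all intermediate distances from the base occur. If $|x|\le2n_0+2$, the configuration just found suffices. Otherwise choose one with $|x(q)|=|x|$, and use its first $n_0$ joints to point the rest of the chain along $x$. The error is then at most $2n_0$. □

### C.4 Exact rules

**Blocks and references.** Put $b=b_0+w$. Divide the chain into blocks $B_i=\{j_{i-1}+1,\dots,j_i\}$ for $1\le i\le m$. Each has $b$ joints, except that the first has between $b$ and $2b$. The first $b_0$ joints of a block will be used through Lemma 9. Its last $w$ joints form its *corrector*.

Let $N=\lfloor c_1s\rfloor$. The *tail* consists of the last $(C_1+C_2)N$ blocks, and has $\tau=(C_1+C_2)bN$ joints. We choose the integers $C_1$ and $C_2$ below, in that order, independently of $c_1$. We then take $c_1$ small enough that $2\tau\le s$ and Lemma 10 applies. This is possible because $s\le L\le n$. Finally, the hypothesis $s\ge C$ ensures that $N\ge1$ and that $n$ is large.

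Cover the ball $|x|\le L-s$ by four families of disjoint relatively open sets of diameter at most $1$. For each set, Lemma 10 gives a reference $q^*$ whose tail correctors are all parked and whose tip is within $4n_0+5$ of every point of the set. Fix one set and its reference. We construct rules for targets $y=(R_y,x_y)$ with $x_y$ in that set.

**Step 1: squeeze.** Take $k=\lceil2n/N\rceil$. Let $U_a$ consist of the starts for which squeeze $a$ has at most $N$ blocked joints. These sets are open, and they cover $\mathbb T^n$. On $U_a$, apply squeeze $a$ and put

$$\chi_i=\max\{\beta_a(\theta_j^0):\ \max(1,j_{i-1})\le j\le j_i\}.$$

Each $\chi_i$ is continuous, and at most $2N$ of them are positive. If $\chi_i<1$, Eq. (2) gives $\theta_j=0$ for $j_{i-1}\le j\le j_i$, with the convention $\theta_0=0$. Every joint angle in $B_i$ then has its reference value. Later increments will be nonzero only in such blocks. The symbols $\theta_j$ continue to denote the values after this step.

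Define

$$H_i(t)=\prod_{j=\max(1,j_{i-1})}^{j_i-1}h_j(\theta_j,t),$$

with factors in increasing order. By Eq. (9), this path starts at $I$ and is constant when $\chi_i<1$. It is therefore $A\chi_i$-Lipschitz, where $A=2\pi b$.

**Step 2: the queue.** We process the blocks in order. After block $i$ we will have a number $T_i\ge0$ and a $T_i$-Lipschitz path $\gamma_i:[0,1]\to\mathrm{SO}(3)$ satisfying

$$\gamma_i(0)=I,\qquad D_{j_i}=\gamma_i(1)\,\rho_{j_i}(\theta_{j_i}). \tag{16}$$

Here $D_j$ includes the increments made so far. Begin with $T_0=0$ and $\gamma_0\equiv I$. At block $i$, set

$$T_i'=\max\{0,\ T_{i-1}-\eta(1-\chi_i)\},\qquad\gamma_i'(t)=\gamma_{i-1}(tT_i'/T_{i-1}).$$

If $T_{i-1}=0$, set $\gamma_i'\equiv I$. This is continuous in the start, because $\gamma_{i-1}$ stays within $T_{i-1}$ of $I$.

The rotation $S_i=\gamma_{i-1}(1)^{-1}\gamma_i'(1)$ has angle at most $\eta(1-\chi_i)$. Add the increment $z(S_i)$ of Lemma 9 to the first $b_0$ joints of $B_i$, and put

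$$\gamma_i(t)=\gamma_i'(t)H_i(t),\qquad T_i=T_i'+A\chi_i. \tag{17}$$

We check Eq. (16) in two cases. If $\chi_i=1$, the increment is zero and $\gamma_i'=\gamma_{i-1}$. The telescoping in Eq. (8) shows that the block contributes $H_i(1)$, as required. If $\chi_i<1$, then $H_i\equiv I$, both boundary values of $\theta$ vanish, and the block contributes $S_i$, as required.

Call a block *quiet* if $\chi_i=0$ and $T_{i-1}=0$. By Eq. (16), $D_j=I$ throughout a quiet block. The total increase of $T$ is at most $2AN$, so $T_m\le2AN$. The blocks that are not quiet fall into three classes.

1. At most $2N$ have $\chi_i>0$.
2. At most $2AN/\eta$ have $\chi_i=0$ and $T_{i-1}\ge\eta$, since each lowers $T$ by $\eta$.
3. At most $2N$ have $\chi_i=0$ and $0<T_{i-1}<\eta$. Each resets $T$ to zero, and only a block of the first class can make it positive again.

By Eq. (7), the tip is now within $CN$ of $x_y$. This constant is independent of $C_1$ and $C_2$.

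**Step 3: orientation.** The current final orientation is $\gamma_m(1)\rho_n(\theta_n)R(q^*)$. Put

$$Y=R_yR(q^*)^{-1}\rho_n(-\theta_n).$$

Use Lemma 7 with $p=4$, and restrict to the open set of queries where $Y\in O_e$. These four sets cover all the queries under consideration. The path

$$\Gamma(t)=\exp(tX_e(Y))\,\gamma_m(t)^{-1}$$

starts at $I$ and is $(2\pi+2AN)$-Lipschitz. Left multiplication by $\Gamma(1)$ takes the current orientation to $R_y$.

Divide $[0,1]$ into consecutive intervals, one for each of the last $C_1N$ blocks, with lengths proportional to $1-\chi_i$. These weights total at least $(C_1-2)N$. Choose $C_1$ with $(2\pi+2A)/(C_1-2)\le\eta$.

For each interval $[t,t']$ in turn, let the corresponding corrector perform operation (R) with the rotation $\Gamma(t')\Gamma(t)^{-1}$. Its angle is at most $\eta$. A corrector of positive weight is still parked. One of weight zero is left unchanged, which agrees continuously with the trivial request. The orientation is now exactly $R_y$.

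This step moves the tip by at most $2C_1bN$. The position error is therefore at most $C_3N$, with $C_3$ independent of $C_2$.

**Step 4: position.** Divide the vector from the tip to $x_y$ among the other $C_2N$ tail blocks, again in proportion to $1-\chi_i$. Choose $C_2$ with $C_3/(C_2-2)\le\eta$. Each corrector performs operation (T) with its share. The orientation is unchanged, and the pose is now exactly $y$.

All increments are real and continuous in the query. There are four families of target sets, $k$ squeezes, and four values of $e$. Hence

$$M_0(F;W_s)\le16\lceil2n/N\rceil\le Cn/s.$$

Together with Eq. (15), this proves Eq. (5).

### C.5 Tolerance and validation

Suppose $C\le\varepsilon\le L$. Project the target position radially onto the ball of radius $L-\varepsilon$, keeping its orientation. This is continuous and moves every reachable target by at most $\varepsilon$. Equation (5) with $s=\varepsilon$ gives the upper bound in Eq. (6).

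Suppose $0<\varepsilon<C$. Cover the workspace by seven families of disjoint open sets of diameter at most $\varepsilon$, and choose a reference configuration with pose in each set. Among $n+1$ squeezes, one has no blocked joint and reaches that reference exactly. Thus $M_\varepsilon(F)\le7(n+1)$. This completes the proof of Theorem 4. □

For Proposition 5, retain only the sixteen rules with $a=1$. Fix a target, and choose a set of the cover containing its position. A start can be uncovered only if it has more than $N$ blocked joints relative to that set's reference. For a Haar-random start, the coordinates $\theta_j^0$ are independent and uniform. Each lies in $J_1$ with probability at most $1/k$, so the expected number of blocked joints is at most $N/2$. The Chernoff bound gives failure probability at most $e^{-N/6}\le e^{-cs}$. □
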